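# A Short Analysis of the One-Shot Variance Gradient Correction

Claude

*Autonomous unpublished manuscript*

Tuning a denoising method for a downstream optimization problem requires an estimate of out-of-sample cost that is accurate over a whole policy class. Gupta, Huang, and Rusmevichientong introduced the one-shot Variance Gradient Correction (VGC) for this purpose. They bound its error by solution stability (their Theorem 4.3) and deduce a rate of $\tilde O_p(n^{3/4})$ for weakly-coupled problems (their Theorem 6.11). We prove both results from one deterministic inequality and one concentration bound. The key observation is that in-sample optimism lies between a forward and a backward difference of the optimal value, and optimal values concentrate even when solutions are discontinuous. Graph coloring, maximal inequalities, truncation, total variation estimates and the general position assumption all become unnecessary. The resulting bound for weakly-coupled problems is also sharper.

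*Key words:* Decision-aware learning. Debiasing. Weakly-coupled optimization. Concentration of measure.

---

## 1. Introduction

Planners often choose among thousands of actions whose costs are known only through noisy measurements. Smoothing the measurements can improve the decision, but the right amount of smoothing depends on the decision being made. Gupta, Huang, and Rusmevichientong (2024), henceforth GHR, study this issue for the problem

$$\min_{x\in\mathcal X\subseteq[0,1]^n}\ \mu^\top x,\tag{1}$$

where only $Z=\mu+\xi$ is observed. A plug-in policy solves Problem (1) with a denoised vector $T(Z)$ in place of $\mu$. Its observed and true costs differ by the *in-sample optimism* $\xi^\top x$, which the one-shot VGC estimates.

The difficulty is that $x$ can jump with the data, while denoising and shared constraints make its components dependent. GHR confront this directly, by splitting $\xi^\top x$ into sums of independent terms.

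We work with optimal values instead. Let $F(s)$ be the optimal value for the cost vector $T(Z)+s\xi$. Every solution $x$ that is optimal at $s=0$ satisfies

$$\frac{F(h)-F(0)}{h}\ \le\ \xi^\top x\ \le\ \frac{F(0)-F(-h)}{h}.$$

Both outer terms are Lipschitz in the independent noise variables, so both concentrate. It remains to bound the *expected* gap between them, and dependence among blocks is irrelevant to an expectation. Because the inequality holds for every optimal $x$, ties also need no attention.

### 1.1. Our Contributions

1. We prove GHR's general stability bound, their Theorem 4.3, without its factor $\sqrt{\log n}$ (Theorem 3.3).
2. From the same two lemmas and one Gaussian computation, we bound the error for weakly-coupled problems at every step size (Theorem 4.6). This gives their Theorem 6.11 without its general position assumption or its dependence on the number of distinct policies (Corollary 4.7).

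The proofs are self-contained. Remarks 3.4 and 4.8 spell out the normalizations that GHR's statements leave implicit.

### 1.2. Relationship to Prior Work

The one-shot VGC builds on the debiasing method of Gupta, Huang, and Rusmevichientong (2022). We know of no proof of the two theorems other than GHR's. From it we retain the forward difference, the Wasserstein comparison, the Gaussian perturbation, the Lagrangian lifting, and the idea of bounding and covering the dual variables.

For Theorem 4.3 our ingredients are theirs. The saving is that we treat the replication error as one function, without splitting it into three parts. The larger savings come in Theorem 6.11:

| Task | GHR | This paper |
|---|---|---|
| Dependence among blocks | Graph coloring, Brooks' theorem, and a maximal inequality for each color (Lemma E.5) | Not needed |
| Expected finite difference error | Truncation and a Gaussian total variation bound (Lemmas E.3, E.4) | One differentiation of a Gaussian density |
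| Ties in the subproblems | General position and a dimension count (Assumption 6.9, Lemma F.1) | Not needed |

Our main device has precedents. Using convexity to pass from concentration of a function to concentration of its derivative is standard for spin glasses; see Chatterjee (2009) and Panchenko (2010). In a setting with i.i.d. samples, Gupta and Huang (2024) bound decision loss by a backward difference and control the gap through smoothness of the expected optimal value. Our contribution is to show that these ideas remove the dependence and tie-breaking problems from GHR's analysis. We also use inequalities of Kontorovich (2014) and of van Hemmen and Ando (1980), and prove the cases we need.

## 2. Model

The components of $\xi$ are independent, with mean zero and variances $1/\nu_j$. Let $\Sigma$ be their covariance matrix, and let $\nu_{\min}$ and $\nu_{\max}$ be the extreme precisions.

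### 2.1. Policies and the One-Shot VGC

Each $\theta\in\Theta$ specifies a plug-in function $T_\theta:\mathbb R^n\to\mathbb R^n$ and a weight $\rho_\theta\ge0$ on a regularizer $\phi$. Let $\phi_{\max}=\sup_{[0,1]}|\phi|$ and

$$V_\theta(t)=\min_{x\in\mathcal X}\ t^\top x+\rho_\theta\sum_{j=1}^n\phi(x_j).$$

We assume that minima are attained and write $\hat x_\theta(t)$ for a minimizer. The policy is $x_\theta=\hat x_\theta(T_\theta(Z))$. Comparing objectives pointwise on $[0,1]^n$ gives

$$|V_\theta(t)-V_{\theta'}(t')|\le\|t-t'\|_1+n\phi_{\max}|\rho_\theta-\rho_{\theta'}|.\tag{2}$$

Fix $h>0$ and an integrable random vector $\delta_\theta$ independent of $Z$. Define the following functions of $\xi$:

$$F_\theta(s)=V_\theta(T_\theta(Z)+s\xi),\qquad G_\theta=\mathbb E\big[V_\theta(T_\theta(Z)+\delta_\theta)\mid Z\big].$$

The *one-shot VGC* is $D_\theta=(G_\theta-F_\theta(0))/h$. The estimate $Z^\top x_\theta-D_\theta$ of $\mu^\top x_\theta$ has error $\xi^\top x_\theta-D_\theta$. The *solution stability* is

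$$\mathsf{SS}_\theta=\big|\xi^\top\big(x_\theta-\hat x_\theta(T_\theta(Z)+h\xi)\big)\big|.$$

### 2.2. Assumptions

The following are GHR's Assumptions 3.1, 3.3 and 4.2. We need the last only at radius $n^{-1/2}$.

**Assumption 2.1 (Lipschitz Plug-in).** *For all $\theta,z,z'$, we have $\|T_\theta(z)-T_\theta(z')\|_1\le C_T\|z-z'\|_1$.*

**Assumption 2.2 (Sub-Gaussian Noise).** *For all $j$ and $s\in\mathbb R$, we have $\mathbb E e^{s\xi_j}\le e^{s^2\kappa^2/2}$.*

In particular, $\mathbb E|\xi_j|\le\nu_{\min}^{-1/2}\le\kappa$.

**Assumption 2.3 (Covering).** *There is a deterministic set $\Theta_0\subseteq\Theta$ of size $N$ in which each $\theta$ has a representative $\theta_0$ satisfying, for all $z$ in the support of $Z$,*

$$\|T_\theta(z)-T_{\theta_0}(z)\|_1\le C_\Theta n^{-1/2}(\|z\|_1+1),\qquad|\rho_\theta-\rho_{\theta_0}|\le n^{-1/2}.$$

As in GHR, $C_\Theta$ counts as a universal constant. Let $\mathbb W_1(U,U')$ be the infimum of $\mathbb E\|U-U'\|_1$ over couplings. We allow the perturbation to vary with $\theta$, provided that

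$$\mathbb W_1(\delta_\theta,\delta_{\theta_0})\le C_\delta\sqrt n.\tag{3}$$

GHR's Theorem 4.3 concerns one fixed perturbation, for which (3) holds with $C_\delta=0$.

## 3. Bounding the Estimation Error by Optimal Values

Define the *replication error* and the *second difference* by

$$R_\theta=F_\theta(h)-G_\theta,\qquad B_\theta=2F_\theta(0)-F_\theta(h)-F_\theta(-h).$$

**Lemma 3.1 (Two-Sided Difference Bound).** *For any choice of minimizers,*

$$0\ \le\ h(\xi^\top x_\theta-D_\theta)-R_\theta\ \le\ \min\{B_\theta,\ h\,\mathsf{SS}_\theta\}.$$

*Proof.* Drop $\theta$. The middle expression equals $F(0)+h\xi^\top x-F(h)$. Since $x$ is feasible for every cost vector, $F(s)\le F(0)+s\xi^\top x$. Taking $s=h$ gives the lower bound, and taking $s=-h$ gives the upper bound $B$. Likewise, the minimizer $x'$ at $s=h$ satisfies $F(0)\le F(h)-h\xi^\top x'$. This gives the upper bound $h\xi^\top(x-x')\le h\,\mathsf{SS}$. $\square$

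Both $R_\theta$ and $B_\theta$ involve only optimal values. They therefore concentrate, whatever the feasible region.

**Lemma 3.2 (Uniform Concentration).** *Suppose Assumptions 2.1 to 2.3 and Eq. (3) hold. Let $f$ be either $R$ or $B$, and let $0<\epsilon<1$. With probability at least $1-\epsilon$,*

$$\sup_\theta|f_\theta|\ \le\ \sup_\theta|\mathbb Ef_\theta|+C\kappa(1+C_T+h)\sqrt{n\log(4N/\epsilon)},$$

*where $C$ depends only on $\phi_{\max}$, $\nu_{\min}$, $\|\mu\|_\infty$ and $C_\delta$.*

The proof is a union bound over $\Theta_0$; see Appendix B. The first main result follows at once.

**Theorem 3.3 (Estimation Error and Stability).** *Under the assumptions of Lemma 3.2, and with the same $C$, with probability at least $1-\epsilon$,*

$$\begin{aligned}\sup_\theta|\xi^\top x_\theta-D_\theta|\ \le\ &C\,\frac{(1+C_T+h)\kappa}{h}\sqrt{n\log(4N/\epsilon)}\\&+\frac1h\sup_\theta\mathbb W_1\big(T_\theta(Z)+h\xi,\ T_\theta(Z)+\delta_\theta\big)+\sup_\theta\mathsf{SS}_\theta.\end{aligned}$$

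*Proof.* By Lemma 3.1, $|\xi^\top x_\theta-D_\theta|\le|R_\theta|/h+\mathsf{SS}_\theta$. Applying (2) under an arbitrary coupling shows that $|\mathbb ER_\theta|$ is at most the displayed Wasserstein distance. Now apply Lemma 3.2 to $R$. $\square$

**Remark 3.4 (Comparison with Theorem 4.3 of GHR).** GHR's first term is $C(C_T+h)\kappa h^{-1}\sqrt{n\log n\,\log N\,\log(2/\epsilon)}$. Their proof absorbs the covering error into this product. It thus treats $C_T+h$ and the logarithms as bounded below by a positive constant; one may always take $C_T\ge1$. Under that convention, Theorem 3.3 implies their bound.

Some such convention is necessary. Take $\mathcal X=[0,1]^n$, no regularizer, standard Gaussian noise, and $T_\theta\equiv\theta\in\{\pm n^{-2}\}^n$. Let $h=n^{-3}$, and let $\delta$ be an independent copy of $h\xi$. Then $C_T=0$, any two parameters form a cover when $n\ge4$, and the Wasserstein term vanishes. Also $\mathsf{SS}_\theta=0$ whenever $\|\xi\|_\infty<n$. Yet $D_\theta\le0$ by Jensen's inequality, so the largest error is at least $\sum_j\max(\xi_j,0)$, which has order $n$.

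## 4. Bounds for Weakly-Coupled Problems

We now take $\rho_\theta=0$ and $T_\theta(z)=L_\theta z+l_\theta$. Partition the coordinates into blocks $S_0,\dots,S_K$ of size at most $S_{\max}$, and write $x^k$ for block $k$ of $x$. For each $y$ in a finite set $\mathcal X^0$, let

$$\mathcal P(y)=\{y\}\times\mathcal X^1(y)\times\cdots\times\mathcal X^K(y)\subseteq[0,1]^n,$$

where the sets $\mathcal X^k(y)$ are convex. The feasible region is

$$\mathcal X=\{x:\ x^0\in\mathcal X^0,\ x\in\mathcal P(x^0),\ A(x^0)x\le b(x^0)\}.$$

Here $A(y)$ has $m$ rows, and its entries are bounded in absolute value by $a$. As in GHR, strong duality is assumed to hold once $x^0$ is fixed. We use their Assumptions 6.4 and 6.10 and half of their Assumption 6.3.

**Assumption 4.1 (Gaussian Noise).** *The noise is Gaussian, and $L_\theta\Sigma+\Sigma L_\theta^\top\succeq0$ for all $\theta$.*

**Assumption 4.2 (Invertible Blocks).** *For all $\theta$ and $k\ge1$, the singular values of the principal submatrix $L^k_\theta$ on $S_k$ are at least $\sigma_{\min}>0$.*

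**Assumption 4.3 (Strict Feasibility).** *There is $\bar s>0$ such that each $\mathcal P(y)$ contains a point $\bar x$ with $A(y)\bar x+\bar s\mathbf 1\le b(y)$.*

### 4.1. The Lifted VGC

Following GHR, choose

$$\delta_\theta\sim\mathcal N(0,\Gamma_\theta),\qquad\Gamma_\theta=h(L_\theta\Sigma+\Sigma L_\theta^\top)+h^2\Sigma.$$

For fixed $y\in\mathcal X^0$ and $\lambda\in\mathbb R^m$, the *lifted problem* has feasible region $\mathcal P(y)$ and plug-in $T_\theta(z)+A(y)^\top\lambda$. Write $D_{\theta,\lambda,y}$, $R_{\theta,\lambda,y}$ and $B_{\theta,\lambda,y}$ for its VGC, replication error and second difference.

The weakly-coupled VGC $D^{WC}_\theta$ is $D_{\theta,\lambda,y}$ evaluated at $y=x^0_\theta$ and at an optimal dual vector $\lambda\ge0$ for the constraints $A(y)x\le b(y)$. Primal and dual ties may be broken arbitrarily.

By Section 3, we need only the means of $R$ and $B$ for each *fixed* lifted problem. The next two lemmas supply them.

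**Lemma 4.4 (Gaussian Perturbations).** *Under Assumptions 2.3 and 4.1, $\mathbb ER_{\theta,\lambda,y}=0$, and Eq. (3) holds with $C_\delta=C_\Theta\sqrt{\nu_{\max}}/\nu_{\min}$.*

The first claim is GHR's exact replication property. The second accounts for the dependence of $\delta_\theta$ on $\theta$, which their covering argument does not address.

**Lemma 4.5 (Expected Second Difference).** *Under Assumptions 4.1 and 4.2, for every $h>0$,*

$$0\le\mathbb EB_{\theta,\lambda,y}\le Ch^2n\sqrt{S_{\max}},$$

*where $C$ depends only on $\nu_{\min}$, $\nu_{\max}$ and $\sigma_{\min}$.*

### 4.2. Estimation Error of the Lifted VGC

Let $\ell=\sup_\theta\|l_\theta\|_1$, which is finite by Assumption 2.3 at $z=0$. Put

$$\Lambda=\frac{C_Tn(\|\mu\|_\infty+3\nu_{\min}^{-1/2})+\ell}{\bar s},\qquad H=\log\frac{8N|\mathcal X^0|}{\epsilon}+m\log\big(1+2an^{3/2}\Lambda\big).$$

**Theorem 4.6 (Estimation Error for Weakly-Coupled Problems).** *Suppose Assumptions 2.1, 2.3 and 4.1 to 4.3 hold. For every $h>0$ and $0<\epsilon<1$, with probability at least $1-\epsilon-e^{-n}$,*

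$$\sup_\theta\big|\xi^\top x_\theta-D^{WC}_\theta\big|\ \le\ C\left(hn\sqrt{S_{\max}}+\frac{1+C_T+h}{h}\sqrt{nH}\right),$$

*where $C$ depends only on $\nu_{\min}$, $\nu_{\max}$, $\sigma_{\min}$ and $\|\mu\|_\infty$.*

Appendix C proves the two lemmas and the theorem. To compare with GHR, let $T_{\max}=\max_j|\{i:(L_\theta)_{ij}\ne0\text{ for some }\theta\}|$.

**Corollary 4.7 (GHR's Step Size).** *Suppose in addition that $n\ge2$, $\sup_\theta\|L_\theta\|_{\rm op}\le1$, $\ell\le1$, and $h\asymp n^{-1/4}T_{\max}^{1/2}S_{\max}^{-1/2}$. With probability at least $1-\epsilon-e^{-n}$,*

$$\sup_\theta\big|\xi^\top x_\theta-D^{WC}_\theta\big|\le Cn^{3/4}\left(\sqrt{T_{\max}}+\sqrt{S_{\max}\Big(\log\frac{2N|\mathcal X^0|}{\epsilon}+m\log n\Big)}\right),\tag{4}$$

*where $C$ now also depends on $\bar s$ and $a$.*

*Proof.* Each column of $L_\theta$ has Euclidean norm at most $1$ and at most $T_{\max}$ nonzero entries. We may therefore take $C_T=\sqrt{T_{\max}}\in[1,\sqrt n]$. Then $(1+C_T+h)/h\le Cn^{1/4}\sqrt{S_{\max}}$ and $\Lambda\le Cn^{3/2}$. Substitute into Theorem 4.6. $\square$

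**Remark 4.8 (Comparison with Theorem 6.11 of GHR).** The first of the two terms in their bound is

$$CS_{\max}^{3/4}n^{3/4}\log^{3/2}n\,\sqrt{mT_{\max}\log\mathcal X_{\max}\log N}\ \log\frac{S_{\max}T_{\max}|\mathcal X^0|}{\epsilon}.$$

Here $\mathcal X_{\max}$ counts distinct policies, and $N$ is the size of their cover at radius $n^{-1/2}/2$, which also satisfies Assumption 2.3. As their derivation requires, we read $m$ and each logarithm as at least one, and their choice $h=O(\cdot)$ as fixing the order of $h$. This term alone then dominates (4).

The bound on $\|L_\theta\|_{\rm op}$ is their Assumption 6.2. The normalization $\ell\le1$ is absent from their statement, but their Appendix F uses it to bound the dual variables. For arbitrary $\ell$, Theorem 4.6 gives (4) with $\log(n+\ell)$ in place of $\log n$.

## 5. Conclusion

The error of the one-shot VGC is controlled by three optimal values and one averaged optimal value. Their fluctuations can be bounded without any assumption on the constraints. Weak coupling is needed only to bound an expected second difference, which splits over blocks. Any other structure that makes this expectation small would give a similar guarantee, and identifying such structures is a natural next question.

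---

## Appendix A: Background Result

**Lemma A.1 (Kontorovich 2014).** *Under Assumption 2.2, if $f$ is $c$-Lipschitz for $\|\cdot\|_1$ and $u>0$, then*

$$\mathbb P\big\{f(\xi)-\mathbb Ef(\xi)>2c\kappa\sqrt{nu}\big\}\le e^{-u}.$$

*Proof.* First let $n=1$, and let $\xi'$ be an independent copy of $\xi$. By Jensen's inequality and symmetry,

$$\mathbb Ee^{s(f(\xi)-\mathbb Ef)}\le\mathbb E\cosh\big(s(f(\xi)-f(\xi'))\big)\le\mathbb E\cosh\big(sc(\xi-\xi')\big)\le e^{s^2c^2\kappa^2}.$$

Integrating out a coordinate preserves the Lipschitz constant, so induction gives the bound $e^{ns^2c^2\kappa^2}$ for general $n$. Apply Markov's inequality with $s=\sqrt{u/n}/(c\kappa)$. $\square$

## Appendix B: Proof of Lemma 3.2

Each $f_\theta$ is a linear combination of $F_\theta(-h)$, $F_\theta(0)$, $F_\theta(h)$ and $G_\theta$, with coefficients of total absolute value at most $4$. By (2) and Assumption 2.1, it is $4(C_T+h)$-Lipschitz in $\xi$. By (2), (3) and Assumption 2.3,

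$$|f_\theta-f_{\theta_0}|\le4C_\Theta n^{-1/2}(\|Z\|_1+1)+4(\phi_{\max}+C_\delta)\sqrt n.\tag{5}$$

Let $u=\log(4N/\epsilon)\ge1$. By Lemma A.1, outside an event of probability at most $(2N+1)e^{-u}\le\epsilon$,

$$\|\xi\|_1\le\kappa n+2\kappa\sqrt{nu}\qquad\text{and}\qquad\max_{\theta_0\in\Theta_0}|f_{\theta_0}-\mathbb Ef_{\theta_0}|\le8(C_T+h)\kappa\sqrt{nu}.$$

The first inequality bounds the right side of (5) by $C(1+\kappa)\sqrt{nu}$, and $1+\kappa\le(\sqrt{\nu_{\min}}+1)\kappa$. The lemma now follows from

$$|f_\theta|\le|\mathbb Ef_{\theta_0}|+|f_{\theta_0}-\mathbb Ef_{\theta_0}|+|f_\theta-f_{\theta_0}|.\qquad\square$$

## Appendix C: Section 4 Proofs

Throughout, Assumption 2.2 holds with $\kappa=\nu_{\min}^{-1/2}$. We write $\gamma$ for a standard Gaussian vector and $\|\cdot\|_F$ for the Frobenius norm.

### C.1. Proof of Lemma 4.4

The Gaussian vectors $T_\theta(Z)+h\xi$ and $T_\theta(Z)+\delta_\theta$ have the same mean. Their covariances agree because $(L_\theta+hI)\Sigma(L_\theta+hI)^\top=L_\theta\Sigma L_\theta^\top+\Gamma_\theta$. Hence $\mathbb ER_{\theta,\lambda,y}=0$.

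Next, let $z$ tend to infinity along a coordinate axis in Assumption 2.3. This shows that each column of $L_\theta-L_{\theta_0}$ has $\ell_1$-norm at most $C_\Theta n^{-1/2}$. Therefore $\|L_\theta-L_{\theta_0}\|_F\le C_\Theta$ and $\|\Gamma_\theta-\Gamma_{\theta_0}\|_F\le2hC_\Theta/\nu_{\min}$.

Put $\Delta=\Gamma_\theta^{1/2}-\Gamma_{\theta_0}^{1/2}$. Both square roots dominate $h\nu_{\max}^{-1/2}I$, so

$$2h\nu_{\max}^{-1/2}\|\Delta\|_F^2\le\operatorname{tr}\big(\Delta^2(\Gamma_\theta^{1/2}+\Gamma_{\theta_0}^{1/2})\big)=\operatorname{tr}\big(\Delta(\Gamma_\theta-\Gamma_{\theta_0})\big)\le\frac{2hC_\Theta}{\nu_{\min}}\|\Delta\|_F.$$

Thus $\|\Delta\|_F\le C_\delta$, a case of the van Hemmen–Ando inequality. Generating both perturbations from the same $\gamma$ gives $\mathbb W_1(\delta_\theta,\delta_{\theta_0})\le\mathbb E\|\Delta\gamma\|_1\le\sqrt n\,\|\Delta\|_F$. $\square$

### C.2. Proof of Lemma 4.5

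Nonnegativity follows from Lemma 3.1. The lifted optimal value is a sum over blocks. Block $0$ contributes an affine function of $s$, which cancels in $B$.

Fix $k\ge1$ and condition on the noise outside $S_k$. Let $d=|S_k|$ and $M=L_\theta^k$. The vector $\eta=\xi^k$ keeps its Gaussian density $p$, with diagonal covariance $\Sigma_k$. The cost vector of the block is $w+(M+sI)\eta$ for a constant vector $w$. Its expected optimal value is

$$g(s)=\mathbb E\,v\big((M+sI)\eta\big),\qquad\text{where}\quad v(t)=\min_{x\in\mathcal X^k(y)}(w+t)^\top x.$$

Since $\sum_k|S_k|^{3/2}\le n\sqrt{S_{\max}}$, it suffices to prove, uniformly in $w$, that

$$2g(0)-g(h)-g(-h)\le Ch^2d^{3/2}.\tag{6}$$

The function $v$ is $1$-Lipschitz for $\|\cdot\|_1$, so the left side is at most $2h\kappa d$. This proves (6) when $h\ge\sigma_{\min}/2$.

For $|s|<\sigma_{\min}/2$, the matrix $J=(M+sI)^{-1}$ satisfies $\|J\|_{\rm op}\le2/\sigma_{\min}$. The gradient $\nabla v$ exists almost everywhere and has Euclidean norm at most $\sqrt d$. Dominated convergence and the substitution $t=(M+sI)\eta$ give

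$$g'(s)=\mathbb E\big[\nabla v((M+sI)\eta)^\top\eta\big]=\int\nabla v(t)^\top Jt\ p(Jt)\,|\det J|\,dt.$$

Only $J$ depends on $s$ in this integral, and Gaussian decay lets us differentiate under it. Using $\partial_sJ=-J^2$ and $\partial_s\log|\det J|=-\operatorname{tr}J$, we obtain

$$g''(s)=\mathbb E\big[\nabla v((M+sI)\eta)^\top(Q\eta-J\eta)\big],\qquad Q=\eta^\top\Sigma_k^{-1}J\eta-\operatorname{tr}J.$$

Write $\eta=\Sigma_k^{1/2}\gamma$ and $U=\Sigma_k^{-1/2}J\Sigma_k^{1/2}$. Then $Q=\gamma^\top U\gamma-\operatorname{tr}U$, so $\mathbb EQ^2=\tfrac12\|U+U^\top\|_F^2\le Cd$. By Cauchy–Schwarz,

$$|g''(s)|\le\sqrt d\,\Big(\sqrt{\mathbb EQ^2}+\|J\|_{\rm op}\Big)\sqrt{\mathbb E\|\eta\|_2^2}\le Cd^{3/2}.$$

Taylor's theorem now gives (6) when $h<\sigma_{\min}/2$. $\square$

### C.3. Proof of Theorem 4.6

**The policy solves a lifted problem.** Fix $\theta$. Write $t=T_\theta(Z)$, $x=x_\theta$, $y=x^0$, $A=A(y)$ and $b=b(y)$, and let $\lambda\ge0$ be the chosen dual optimum. Strong duality states that

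$$t^\top x=\min_{x'\in\mathcal P(y)}\ t^\top x'+\lambda^\top(Ax'-b).\tag{7}$$

Since $\lambda^\top(Ax-b)\le0$, the point $x'=x$ attains this minimum. Lemma 3.1 holds for every minimizer of the lifted problem, so

$$h\,\big|\xi^\top x_\theta-D_\theta^{WC}\big|\le|R_{\theta,\lambda,y}|+B_{\theta,\lambda,y}.\tag{8}$$

**The dual vectors are bounded.** Taking $x'=\bar x$ in (7) gives

$$\bar s\|\lambda\|_1\le t^\top(\bar x-x)\le\|t\|_1\le C_T\|Z\|_1+\ell.$$

By Lemma A.1 with $u=n$, we have $\|\xi\|_1\le3\kappa n$ with probability at least $1-e^{-n}$. On that event, $\|\lambda\|_1\le\Lambda$ for all $\theta$ simultaneously.

**The lifted values concentrate.** By the usual volume comparison, the ball $\{\lambda\in\mathbb R^m:\|\lambda\|_1\le\Lambda\}$ contains an $\ell_1$-net of radius $1/(an^{3/2})$ with at most $(1+2an^{3/2}\Lambda)^m$ points. (One point suffices if $a=0$.) Moving $\lambda$ to its nearest net point changes $A(y)^\top\lambda$ by at most $n^{-1/2}$ in $\ell_1$-norm.

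Fix $y$ and consider the lifted class indexed by $(\theta,\lambda)$, with $\lambda$ in this ball. It satisfies Assumption 2.1 with the same $C_T$. It satisfies Assumption 2.3 with constant $C_\Theta+1$ and at most $N(1+2an^{3/2}\Lambda)^m$ representatives. It satisfies (3) by Lemma 4.4.

For each $y$, apply Lemma 3.2 to $R$ and to $B$, each with failure probability $\epsilon/(2|\mathcal X^0|)$. Lemmas 4.4 and 4.5 bound the means. Hence, with probability at least $1-\epsilon$,

$$\sup_{\theta,\ y,\ \|\lambda\|_1\le\Lambda}\big(|R_{\theta,\lambda,y}|+B_{\theta,\lambda,y}\big)\le Ch^2n\sqrt{S_{\max}}+C(1+C_T+h)\sqrt{nH}.$$

On the intersection of the two events, substitute this bound into (8) and divide by $h$. $\square$
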